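# Minimal Size of Deep Decoders for Step Functions

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An autoencoder compresses a signal into a short code and then rebuilds the signal from that code. For step functions of length $n$ that differ only in the position of their jump, the compression is easy, since the sum of the entries reveals the position. The difficulty lies in the decoder, which has to turn one number back into $n$ entries.

Maxcici [1, Proposition 4.8 and Lemma 4.5] showed that a ReLU decoder with one hidden layer reconstructs the $n$ nonzero step functions exactly with $n$ hidden neurons, and not with fewer. That result concerns one depth, zero error and unrestricted weights.

In this paper we find the order of the minimal number of hidden neurons for every number $D$ of hidden layers, every mean squared error $\delta\in[0,1]$ and every bound $B\ge 64n^2$ on the weights. With $N=\min\{n,1/\delta\}$ and a code that is linear in the position, it is

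$$
D\,N^{1/D}\;+\;N\min\left\{1,\ \frac{\log\bigl(2+\frac1{n\delta}\bigr)}{D\log B}\right\},
$$

up to absolute constants (Theorem 4.10). If the code may be chosen freely, the first term becomes $D$ and the second is unchanged. The first term is therefore the cost of a linear encoding.

For instance, perfect reconstruction needs $n$ neurons at every depth, whereas $\Theta(\log n)$ neurons with unrestricted weights reach any positive error. We also show that, at fixed depth and with polynomial weights, a small fixed error on every entry takes $\Theta(n^{1/D})$ neurons (Theorem 4.11).

**Earlier work.** Autoencoders for one-parameter signals were analysed in [2]. The memorization theorem of [3] allows vector labels, but gives a size of order $n$ for our data. The sharper bounds of [4, 5] concern scalar labels, and [6] studies size against weight magnitude in function approximation. Approximation of step functions by linear subspaces is studied in [7]; this corresponds to a linear output layer and does not count the neurons that compute the features.

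The closest work to our lower bound is Milo's rank bound for perturbed triangular matrices [8], which improves [9]. Lemma 4.4 below is a mean-square variant of it. Its proof is the same determinant argument, also known from linear bandits [10]. Reusing vectors at geometrically growing scales appears in [8, Proposition 4.1]. We also borrow the counting of affine pieces [11], digit extraction [12], polynomial hashing [13] and the hashing of each dyadic level separately [14]. To our knowledge, the constructions of Sections 4.4 and 4.6 and the resulting matching bounds are new.

## 2 Notations

- Vectors are in bold, logarithms are in base 2, and $\sigma(u)=\max(0,u)$ acts entrywise.
- The index $i\in\{0,\dots,n\}$ denotes a sample and $j\in\{1,\dots,n\}$ an entry. The code of sample $i$ is the scalar $z^{(i)}$.
- Hidden layer $l$ of the decoder has $n^{[l]}\ge1$ neurons and activation vector $\mathbf a^{[l]}$. The output is $\mathbf y$ and its preactivation is $\mathbf u$.
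- $\mathbb 1[\cdot]$ is an indicator, and $v \bmod h$ is the remainder in $\{0,\dots,h-1\}$.
- $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$. We write $f\asymp g$ when $f\lesssim g\lesssim f$.

## 3 Data

We normalize the amplitude to 1 and label each signal by its number of leading zeros.

**Definition 3.1 (Step Functions).** *For $n\ge2$, the dataset consists of the $n+1$ vectors $\mathbf x^{(i)}\in\mathbb R^n$ given by*

$$x^{(i)}_j=\mathbb 1[i<j].$$

Both constant signals are included.

## 4 Architecture

A decoder with $D\ge1$ hidden layers computes

$$
\mathbf a^{[0]}=z,\qquad \mathbf a^{[l]}=\sigma\bigl(W^{[l]}\mathbf a^{[l-1]}+\mathbf b^{[l]}\bigr)\quad(1\le l\le D),
$$
$$
\mathbf u=W^{[D+1]}\mathbf a^{[D]}+\mathbf b^{[D+1]},\qquad \mathbf y=\sigma(\mathbf u).
$$

The decoder of [1] has $D=1$ and no output bias. That bias can always be replaced by one constant hidden neuron. We measure a decoder in three ways:

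(I) Its *size* is $S=n^{[1]}+\dots+n^{[D]}$.

(II) Its *magnitude* is the largest absolute value of a weight or a bias.

(III) Its error is $MSE=\frac1{n(n+1)}\sum_{i,j}E(i,j)$, where $E(i,j)=(y^{(i)}_j-x^{(i)}_j)^2$.

**Definition 4.1 (Minimal Size).** *Let $0\le\delta\le1$ and $64n^2\le B\le\infty$. We denote by $S_{\rm lin}$ the smallest size of a decoder with $D$ hidden layers, magnitude at most $B$ and $MSE\le\delta$, for the linear code $z^{(i)}=i$. We denote by $S_{\rm free}$ the same minimum when the codes may be any real numbers of absolute value at most $B$.*

Throughout, we put

$$
N=\min\{n,1/\delta\},\qquad \kappa=\log\Bigl(2+\frac1{n\delta}\Bigr),\qquad R=N\min\Bigl\{1,\frac{\kappa}{D\log B}\Bigr\}. \tag{1}
$$

If $\delta=0$, we set $N=R=n$. If $\delta>0$ and $B=\infty$, we set $R=0$.

### 4.1 One Layer Encoder

The linear code is $z=n-\sum_jx_j$. Any other list of codes is produced by the affine encoder

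$$z=z^{(n)}+\sum_{j=1}^n\bigl(z^{(j-1)}-z^{(j)}\bigr)x_j,$$

because the sum telescopes. So one layer suffices in both settings, and we only have to study the decoder.

### 4.2 Perfect Reconstruction

We first extend the rank argument of [1]. At zero error, neither depth nor the choice of the code helps.

**Proposition 4.1.** *If $\delta=0$, then $S_{\rm lin}=S_{\rm free}=n+D-1$.*

*Proof.* In a perfect reconstruction, $u^{(i)}_j=1$ for $i<j$ and $u^{(i)}_j\le0$ for $i\ge j$. The vectors $\mathbf u^{(i)}-\mathbf u^{(0)}$, $1\le i\le n$, thus form a triangular matrix with nonzero diagonal. They lie in the range of $W^{[D+1]}$, so $n^{[D]}\ge n$. Every other hidden layer has at least one neuron.

Conversely, carry the linear code through $D-1$ layers of one neuron each, and output $y_j=\sigma(1-\sigma(z-j+1))$. $\square$

### 4.3 Necessary Conditions for a Deep Decoder

There are two obstructions to a small decoder. The first is that, with the linear code, the map $z\mapsto\mathbf u(z)$ has to bend often.

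**Lemma 4.2.** *Use the linear code. Suppose that $\mathbf u$ is affine on $[i,i+2h]\subset[0,n]$, where $i,h$ are integers, and let $i+h<j\le i+2h$. Then entry $j$ has absolute error at least $1/4$ on one of the samples $i$, $i+h$, $i+2h$.*

*Proof.* Otherwise $u_j(i)<5/4$, $u_j(i+h)>3/4$ and $u_j(i+2h)<1/4$. This contradicts $u_j(i+2h)=2u_j(i+h)-u_j(i)$. $\square$

In the rest of this subsection, the decoder has $MSE\le\delta$ and we assume $N\ge2000$. Set

$$g=\max\{1,\lceil320n\delta\rceil\},\qquad m=\Bigl\lfloor\frac{n+1}{5g}\Bigr\rfloor,\qquad \eta=\frac{10n\delta}{g}.$$

Since $g\le321n/N$, we have $5g\le n$ and hence $m\ge(n+1)/(10g)$. It follows that

$$
m\gtrsim N,\qquad \eta\le\min\Bigl\{\frac1{32},10n\delta\Bigr\},\qquad \frac1{g^2}\sum_{i,j}E(i,j)\le\eta m. \tag{2}
$$

For $0\le a<m$, define two sets of $g$ integers,

$$J_a=[5ga+3g,\ 5ga+4g)\cap\mathbb Z,\qquad I_a=[5ga+4g,\ 5ga+5g)\cap\mathbb Z.$$

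**Lemma 4.3.** *With the linear code, $S\gtrsim DN^{1/D}$.*

*Proof.* On an interval where $\mathbf a^{[l-1]}$ is affine, each neuron of layer $l$ creates at most one breakpoint. The number $\Pi$ of affine pieces of $\mathbf u$ is therefore at most $\prod_l(n^{[l]}+1)$. Using $S\ge D$ and the arithmetic-geometric mean inequality, we get

$$2S\ge S+D\ge D\,\Pi^{1/D}. \tag{3}$$

Suppose that $\mathbf u$ is affine on $[5ga,5ga+5g-1]$. Apply Lemma 4.2 with $h=2g$, with each $i\in[5ga,5ga+g)$ and with each $j\in J_a$. This gives $g^2$ distinct entries with $E\ge1/16$. By (2), this can happen for at most $16\eta m\le m/2$ values of $a$.

Each of the other intervals contains a breakpoint. Hence $\Pi\ge m/2\gtrsim N$, and (3) concludes. $\square$

The second obstruction is the rank of the last hidden layer. We use the following variant of the argument in [8].

**Lemma 4.4.** *Let $T$ be a $k\times k$ matrix of rank at most $r$, and let $\tau>0$. Suppose that $T_{aa}\ge1/2$, $|T_{ab}|\le\Lambda$ and $\sum_{a<b}T_{ab}^2\le\tau k$. Then*

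$$k\log\Bigl(1+\frac1{8\tau}\Bigr)\le r\log\Bigl(1+\frac{k^2\Lambda^2}{\tau}\Bigr).$$

*Proof.* Write the rows of $T$ as column vectors $\mathbf t_1,\dots,\mathbf t_k$, and let $G_a=\tau I+\sum_{b<a}\mathbf t_b\mathbf t_b^T$. The $a$-th diagonal entry of $G_a$ is $s_a=\tau+\sum_{b<a}T_{ba}^2$. The mean of $s_1,\dots,s_k$ is at most $2\tau$.

By Cauchy–Schwarz, $T_{aa}^2\le s_a\,\mathbf t_a^TG_a^{-1}\mathbf t_a$. Therefore

$$\frac{\det G_{a+1}}{\det G_a}=1+\mathbf t_a^TG_a^{-1}\mathbf t_a\ge1+\frac1{4s_a}.$$

The function $s\mapsto\log(1+\frac1{4s})$ is convex and decreasing. Multiplying over $a$ thus gives $\det(I+T^TT/\tau)\ge(1+\frac1{8\tau})^k$. Finally, $T^TT$ has at most $r$ nonzero eigenvalues, each at most $k^2\Lambda^2$. $\square$

A small $MSE$ does not directly give the hypotheses of this lemma, since a very negative preactivation costs at most 1. We remove such entries by sampling.

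**Lemma 4.5.** *Let $\delta>0$ and $\Lambda\ge1$. For any codes, if $|1-u^{(i)}_j|\le\Lambda$ for all $i,j$, then*

$$n^{[D]}\gtrsim N\min\Bigl\{1,\frac\kappa{\log(n\Lambda)}\Bigr\}.$$

*Proof.* Choose $i_a\in I_a$ and $j_a\in J_a$ uniformly and independently. By (2), some choice satisfies $\sum_{a\le b}E(i_a,j_b)\le\eta m$.

Delete each index $a$ such that $E(i_a,j_b)\ge1/4$ for some $b\ge a$. At most $4\eta m$ indices are deleted, so $k\ge m/2$ remain. On the remaining indices, set

$$T_{ab}=1-u^{(i_a)}_{j_b}.$$

This matrix has rank at most $n^{[D]}+1$. For $a=b$ the target is 0 and the output is below $1/2$, so $T_{aa}>1/2$. For $a<b$ the target is 1 and the output is above $1/2$. The output then equals its preactivation, so $T_{ab}^2=E(i_a,j_b)$.

Lemma 4.4 therefore applies with $\tau=2\eta$. Put $H=1/(16\eta)$. Since $k\le n$, we obtain

$$k\log(1+H)\le(n^{[D]}+1)\bigl(\log(1+H)+\log(8n^2\Lambda^2)\bigr).$$

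By (2), $H\ge\max\{2,1/(160n\delta)\}$, so $\log(1+H)\gtrsim\kappa$. As $k\gtrsim N$, the claim follows. $\square$

### 4.4 Handcrafted Solutions

Our outputs will have the form $y_j=\sigma(1-M)$ with $M\ge0$. To the left of the jump, $M$ must be small. To the right, it only has to be at least 1. One feature can therefore serve many positions, provided that its amplitude grows from one use to the next.

The weight bound limits the total growth. A wide feature needs more growth per use than a narrow one, because its earlier uses disturb more samples. To lose only a constant factor, we use a feature of width $2^\lambda$ only once in about $\lambda+1$ blocks.

Fix an integer $\rho\ge0$ and a real $K\ge2$. The *block* of an integer $c\ge0$ is $q(c)=\lfloor c/2^\rho\rfloor$. Let $P_\lambda$ be the least power of two that is at least $\lambda+1$, so that $P_\lambda\le2\lambda+1$. For $0\le\lambda\le\rho$ and $0\le k<P_\lambda2^{\rho-\lambda}$, define

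$$
\varphi_{\lambda,k}(c)=K^{q(c)}\,\mathbb 1\Bigl[\lfloor c/2^\lambda\rfloor\equiv k \pmod{P_\lambda2^{\rho-\lambda}}\Bigr],\qquad \varphi_*(c)=K^{q(c)}. \tag{4}
$$

**Lemma 4.6.** *For every integer $t\ge0$, there is a linear combination $M_t$ of the features (4), with coefficients in $[0,1]$, such that*

$$M_t\ge0,\qquad M_t(c)\ge1\ \text{ for }c\ge t,\qquad \sum_{0\le c<t}M_t(c)^2\le\frac{49}{K^2}. \tag{5}$$

*Proof.* Partition the integer interval $[t,(q(t)+P_\rho)2^\rho)$ into aligned dyadic intervals. We can do this with at most one interval of each length $2^\lambda<2^\rho$, followed by at most $P_\rho$ consecutive full blocks.

Let $I$ be one of these intervals, of length $2^\lambda$ and contained in block $q_I$. Assign to it the term $K^{-q_I}\varphi_{\lambda,k}$, with $k$ chosen so that this term equals 1 on $I$. Different intervals use different features. Let $M_t$ be the sum of these terms and of $K^{-q(t)-P_\rho}\varphi_*$. This last term is at least 1 from $(q(t)+P_\rho)2^\rho$ onwards. The first two properties follow.

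The term assigned to $I$ is supported on the translates of $I$ by multiples of $P_\lambda2^\rho$. On the $\nu$-th translate to the left, it equals $K^{-\nu P_\lambda}$. Its Euclidean norm on $\{c<t\}$ is therefore at most

$$2^{\lambda/2}\Bigl(\sum_{\nu\ge1}K^{-2\nu P_\lambda}\Bigr)^{1/2}\le\frac2{\sqrt3}\,2^{\lambda/2}K^{-\lambda-1}\le\frac2{\sqrt3}\,\frac{2^{-\lambda/2}}K.$$

Summing over the blocks $q\le q(t)$ gives the same bound, with $\lambda=\rho$, for the term in $\varphi_*$. We have $\sum_{\lambda\ge0}2^{-\lambda/2}<3.5$ and $P_\rho2^{-\rho/2}\le2.5$. By the triangle inequality, the norm of $M_t$ on $\{c<t\}$ is at most $12/(\sqrt3K)<7/K$. $\square$

To compute these features, we extract digits while carrying a positive scale factor $\alpha$. Split $\{0,\dots,hk-1\}$ into $k$ *runs* of $h$ consecutive integers. For $v$ in this set, the *reading layer* with inputs $(\alpha,\alpha v)$ consists of the neurons

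$$\sigma(\alpha)\quad\text{and}\quad\sigma(\alpha v-s\alpha),\qquad s\in\{0\}\cup\{dh-1,\ dh:\ 1\le d<k\}.$$

It has at most $2k$ neurons.

**Lemma 4.7.** *Let $F:\{0,\dots,hk-1\}\to[0,F_{\max}]$ be affine on each run. Then $\alpha F(v)$ is a linear combination of the neurons of the reading layer. The coefficients do not depend on $\alpha$ or $v$, and their absolute values are at most $2F_{\max}$.*

*Proof.* The case $hk=1$ is immediate. Otherwise,

$$F(v)=F(0)+(F(1)-F(0))\sigma(v)+\sum_{s=1}^{hk-2}\bigl(F(s+1)-2F(s)+F(s-1)\bigr)\sigma(v-s).$$

The second difference vanishes when $s-1,s,s+1$ lie in one run. It remains to multiply by $\alpha>0$. $\square$

We now fix the resolution and the growth factor. For $\delta>0$, set from here on

$$g=1+\lfloor n\delta/2\rfloor,\qquad K=10\sqrt{1+1/(n\delta)}.$$

Then $n/(2N)\le g\le n$ and $\log K\le4\kappa$. Suppose that a decoder outputs

$$y^{(i)}_j=\sigma\bigl(1-M_t(\lfloor i/g\rfloor)\bigr),\qquad t=\lfloor j/g\rfloor, \tag{6}$$

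for some functions $M_t$ satisfying (5). Entry $j$ is exact for $i\ge j$. Its error is at most 1 on the at most $g-1$ samples with $gt\le i<j$. For $i<gt$, its error is at most $M_t(\lfloor i/g\rfloor)$. Hence

$$MSE\le\frac{g-1+49g/K^2}{n+1}\le\frac{n\delta/2+n\delta/2}{n+1}\le\delta. \tag{7}$$

**Lemma 4.8.** *If $\delta>0$, then $S_{\rm lin}\lesssim DN^{1/D}+R$.*

*Proof.* We implement (6) with the functions of Lemma 4.6.

*Parameters.* Let $L$ be the least integer with $g2^L>n$. Then $g2^L\le2n$ and $2^L\le4N$. Put $\mu=\lceil L/D\rceil$, so that $2^\mu\le8N^{1/D}$. Let $\rho$ be the least integer in $[\mu,L]$ for which $Q=2^{L-\rho}$ satisfies

$$(Q-1)\log K\le\tfrac12D\log B. \tag{8}$$

The value $\rho=L$ always qualifies. If $\rho>\mu$, then (8) fails for $\rho-1$, which gives $2^\rho\le64N\kappa/(D\log B)$. Since also $2^\rho\le4N$, in every case

$$2^\rho\le2^\mu+64R. \tag{9}$$

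If $D\ge2$, write $L-\rho=\beta_1+\dots+\beta_{D-1}$ with nonnegative integers such that

$$\beta_{D-1}=\min\bigl\{L-\rho,\ \max\{\mu,\log P_\rho\}\bigr\},\qquad \beta_l\le\mu\quad(l<D-1).$$

This is possible because $L-\rho\le(D-1)\mu$. If $D=1$, then $\rho=L$ and there is nothing to choose. For $0\le l\le D-1$, put $\gamma_l=\beta_{l+1}+\dots+\beta_{D-1}$ and $h_l=g2^{\rho+\gamma_l}$.

*The first $D-1$ layers.* Let $v_l=z\bmod h_l$, so that $v_0=z$. Define

$$d_l=\lfloor v_{l-1}/h_l\rfloor,\qquad \alpha_0=1,\qquad \alpha_l=\alpha_{l-1}f_l,\qquad f_l=K^{2^{\gamma_l}(d_l+1-2^{\beta_l})}\in(0,1].$$

Layer $l$ is the reading layer with inputs $(\alpha_{l-1},\alpha_{l-1}v_{l-1})$ and $2^{\beta_l}$ runs of length $h_l$. As functions of $v_{l-1}$, both $f_l$ and $f_lv_l$ are affine on each run. By Lemma 4.7, $\alpha_l$ and $\alpha_lv_l$ are linear combinations of the neurons of layer $l$, so the next layer is well defined.

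The block of $c=\lfloor z/g\rfloor$ is $q(c)=\sum_l2^{\gamma_l}d_l$. Thus

$$\alpha:=\alpha_{D-1}=K^{q(c)-(Q-1)}.$$

*The last hidden layer.* For $0\le\lambda\le\rho$, let $w_\lambda=z\bmod(g2^\rho P_\lambda)$. If $D=1$, then $\alpha=1$ and $w_\lambda=z$.

If $D\ge2$, then either $v_{D-2}=z$ or $P_\lambda$ divides $2^{\beta_{D-1}}$. In both cases $w_\lambda=v_{D-2}\bmod(g2^\rho P_\lambda)$, so $f_{D-1}w_\lambda$ is affine on the runs of layer $D-1$. Hence $\alpha w_\lambda$ is a linear combination of the neurons of that layer.

Layer $D$ contains one reading layer for each $\lambda$, with inputs $(\alpha,\alpha w_\lambda)$ and $P_\lambda2^{\rho-\lambda}$ runs of length $g2^\lambda$. We omit the neurons with $s>n$, which vanish on the data. Now

$$\varphi_{\lambda,k}(c)=K^{Q-1}\alpha\,\mathbb 1\bigl[\lfloor w_\lambda/(g2^\lambda)\rfloor=k\bigr],\qquad \varphi_*(c)=K^{Q-1}\alpha.$$

Group the terms of $M_t$ by $\lambda$, placing $\varphi_*$ in the group $\lambda=0$. Each group is $K^{Q-1}\alpha$ times a function of $w_\lambda$ that is constant on runs and takes values in $[0,2]$. Lemma 4.7 then realizes (6) with output weights of absolute value at most $4K^{Q-1}$.

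*Magnitude.* The first layer has weights and biases bounded by $2n$. The later hidden layers have no biases. Their inputs come from Lemma 4.7, with $F_{\max}=1$ for the scale factor and $F_{\max}=2n$ for the scaled remainder. Since $s\le2n$, their weights are bounded by $8n$.

Multiply all parameters of every hidden layer by $A=K^{(Q-1)/D}$, and divide the output weights by $A^D$. By positive homogeneity of $\sigma$, the output does not change. By (8), the magnitude is now at most $8nA\le8n\sqrt B\le B$.

*Size.* The first $D-1$ layers have at most $2D2^\mu+2P_\rho$ neurons in total. The last hidden layer has at most

$$\sum_{\lambda\ge0}2(2\lambda+1)2^{\rho-\lambda}=12\cdot2^\rho.$$

Finally, $P_\rho\le2L+1\lesssim1+\log N\lesssim DN^{1/D}$. Together with (9), this proves the bound. $\square$

When the code is free, the encoder can supply the geometric growth itself.

**Lemma 4.9.** *If $\delta>0$, then $S_{\rm free}\lesssim D+R$.*

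*Proof.* Let $\ell=1+\lfloor D\log B/(2\log K)\rfloor$, or $\ell=n+1$ if $B=\infty$. Write $\lfloor i/g\rfloor=q\ell+s$ with $0\le s<\ell$, and choose the code

$$z^{(i)}=q+K^{s+1-\ell}\in(q,q+1].$$

For $t=q'\ell+s'$ with $0\le s'<\ell$, put $M_t=K^{\ell-1-s'}\sigma(z-q')$. It vanishes for $q<q'$, equals $K^{s-s'}$ for $q=q'$, and is at least 1 for $q>q'$. So (5) holds, and (7) applies.

The first $D-1$ layers carry the pair $(1,z)$. The last hidden layer consists of the neurons $\sigma(z-q')$ with $0\le q'\le n/(g\ell)$, and there are at most $1+16R$ of them. Rescaling as in Lemma 4.8, with $A=K^{(\ell-1)/D}\le\sqrt B$, gives magnitude at most $nA\le B$. $\square$

### 4.5 Minimal Size

The necessary conditions and the constructions match.

**Theorem 4.10.** *For all $n\ge2$, $D\ge1$, $0\le\delta\le1$ and $64n^2\le B\le\infty$,*

$$S_{\rm lin}\asymp DN^{1/D}+R\qquad\text{and}\qquad S_{\rm free}\asymp D+R,$$

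*where $N$ and $R$ are given by (1). The implied constants are absolute.*

*Proof.* For $\delta=0$, use Proposition 4.1 and the inequality $Dn^{1/D}\le n+D-1$. Let $\delta>0$. The upper bounds are Lemmas 4.8 and 4.9.

Every decoder has $S\ge D$. This proves both lower bounds when $N<2000$, since $R\le N$. For $N\ge2000$, Lemma 4.3 gives the term $DN^{1/D}$ for the linear code. It remains to show that $S\gtrsim R$ for any admissible code.

This is clear if $B=\infty$ or $S>n$. Otherwise, each layer multiplies $\max\{1,\|\mathbf a\|_\infty\}$ by at most $(n+1)B\le B^2$. Since $|z|\le B$, we get $|1-u^{(i)}_j|\le\Lambda=B^{2D+4}$. Thus $\log(n\Lambda)\lesssim D\log B$, and Lemma 4.5 gives $n^{[D]}\gtrsim R$. $\square$

**Corollary 4.10.1.**

*(i) With one hidden layer, $S_{\rm lin}\asymp\min\{n,1/\delta\}$ for every admissible $B$.*

*(ii) Let $B=64n^2$ and $\delta=1/n$. Then $S_{\rm lin}\asymp n/\log n$ for $D=2$, and $S_{\rm lin}\asymp n/\log^2n$ for $D=\lceil\log n\rceil$.*

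*(iii) Let $B=\infty$ and $0<\delta\le1/n$. Then $S_{\rm lin}\asymp Dn^{1/D}$, whose minimum over $D$ has order $\log n$.*

In case (iii), the widths used in Lemma 4.8 do not depend on $\delta$. For large $n$, we thus have an architecture with $O(\log n)$ hidden neurons on which the $MSE$ has infimum 0. By Proposition 4.1, this infimum is not attained. Other ReLU problems without a minimizer are given in [15].

### 4.6 Uniform Error

A constant $MSE$ allows the jump to be blurred over many entries. We now ask instead that $|y^{(i)}_j-x^{(i)}_j|\le\varepsilon$ for all $i,j$, with the linear code. Let $S_{\rm unif}$ be the smallest size that achieves this with $D$ hidden layers and magnitude at most $B$.

**Theorem 4.11.** *Let $0<\varepsilon<1/4$ and $64n^2\le B\le\infty$.*

*(i) If $D=1$ and $B\ge1/\varepsilon$, then $\lfloor n/2\rfloor\le S_{\rm unif}\le\lceil n/2\rceil$.*

*(ii) If $B=\infty$, then $S_{\rm unif}\asymp Dn^{1/D}$.*

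*(iii) For every such $B$, we have $\frac14Dn^{1/D}\le S_{\rm unif}\le C_{D,\varepsilon}\,n^{1/D}$, where $C_{D,\varepsilon}$ depends only on $D$ and $\varepsilon$.*

*Proof.* By Lemma 4.2, $\mathbf u$ has a breakpoint in each interval $(2k-2,2k)$ with $1\le k\le\lfloor n/2\rfloor$. Hence $\prod_l(n^{[l]}+1)\ge\Pi\ge\lfloor n/2\rfloor+1$. Together with (3), which holds for every decoder, this gives all three lower bounds.

For (i), take the neurons $a_k=\sigma(z-2k+1+\varepsilon)$ for $1\le k\le\lceil n/2\rceil$. The output $y_{2k-1}=\sigma(1-a_k/\varepsilon)$ is exact, and $y_{2k}=\sigma(1-a_k)$ has error at most $\varepsilon$.

For (ii), apply Theorem 4.10 with $\delta=\varepsilon^2/(n(n+1))$.

For (iii), the weights may be too small for geometric growth, so we share features by hashing.

*Expansion in hat functions.* Let $n<2^L\le2n$ and $\omega(\theta)=\max\{0,1-|2\theta-1|\}$. Interpolate $\mathbb 1[z\ge j]$ linearly between the multiples of $2^\lambda$ in $[0,2^L]$. The interpolants at levels $\lambda-1$ and $\lambda$ differ only on the cell with index $c_\lambda(j)=\lfloor(j-1)/2^\lambda\rfloor$, and they differ by $\pm1/2$ at its midpoint. Summing these differences gives, for integer $z\in[0,n]$,

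$$\mathbb 1[z\ge j]=\frac z{2^L}+\frac12\sum_{\lambda=1}^L\pm\,\omega\Bigl(\frac z{2^\lambda}-c_\lambda(j)\Bigr), \tag{10}$$

where the signs depend only on $j$ and $\lambda$.

*Hashing one level.* Fix $\lambda$ and let $t=t_\lambda=\lceil D\lambda^2/\varepsilon\rceil$. By Bertrand's postulate, there is a prime $p$ between $\max\{t,2^{(L-\lambda)/D}\}$ and twice this number.

Write $z/2^\lambda=c+\theta$ with $c$ an integer and $0\le\theta<1$. Since $c<p^D$, it has a base $p$ expansion $c=\sum_{e=0}^{D-1}d_ep^e$. Let $\pi_c(b)=\sum_ed_eb^e\bmod p$, and define

$$\psi_{b,a}(z)=\omega(\theta)\,\mathbb 1[\pi_c(b)=a],\qquad 0\le b<t,\quad 0\le a<p.$$

For a cell index $c'<p^D$, consider the average $\frac1t\sum_b\psi_{b,\pi_{c'}(b)}(z)$. If $c=c'$, it equals $\omega(\theta)$. Otherwise it lies in $[0,(D-1)/t]$, because two distinct polynomials of degree less than $D$ over $\mathbb F_p$ agree at no more than $D-1$ points. It therefore approximates $\omega(z/2^\lambda-c')$ within $D/t$.

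Substitute these averages in (10), and let $u_j$ be 1 minus the result. The error is at most $\frac12\sum_\lambda\varepsilon/\lambda^2<\varepsilon$, and applying $\sigma$ does not increase it.

*Computing one level.* For $1\le l<D$, layer $l$ is a reading layer with $\alpha=1$, input $z\bmod(2^\lambda p^{D-l+1})$, and $p$ runs of length $2^\lambda p^{D-l}$. By Lemma 4.7, it provides the next remainder and every nonnegative function of the digit $d_{D-l}$. We add $t$ neurons per layer to carry nonnegative partial sums. The quantities

$$\xi_b=\frac{z\bmod(2^\lambda p)}{2^\lambda}+\sum_{e=1}^{D-1}\bigl(d_eb^e\bmod p\bigr)\in[0,Dp)$$

are then affine functions of layer $D-1$, or of $z$ if $D=1$. The fractional part of $\xi_b$ is $\theta$, and its integer part is congruent to $\pi_c(b)$ modulo $p$. Thus

$$\psi_{b,a}=\sum_{\substack{0\le k<Dp\\ k\equiv a\ (\mathrm{mod}\ p)}}\omega(\xi_b-k),\qquad \omega(\xi)=2\sigma(\xi)-4\sigma(\xi-\tfrac12)+2\sigma(\xi-1).$$

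So layer $D$ only needs the neurons $\sigma(\xi_b-s/2)$ for $0\le b<t$ and $0\le s\le2Dp$. Level $\lambda$ uses $O(Dpt)$ neurons in all.

*Size and magnitude.* We run the $L$ levels in parallel, with one more neuron per layer to carry $z$. The size is

$$O_{D,\varepsilon}\Bigl(\sum_{\lambda=1}^L\lambda^2\bigl(2^{(L-\lambda)/D}+\lambda^2\bigr)\Bigr)=O_{D,\varepsilon}\bigl(n^{1/D}+\log^5n\bigr)=O_{D,\varepsilon}(n^{1/D}).$$

By Lemma 4.7, the parameters of level $\lambda$ are $O(D2^\lambda p^D)=O_{D,\varepsilon}(n\log^{2D}n)$. This is at most $64n^2$ once $n$ exceeds a constant depending on $D$ and $\varepsilon$. For smaller $n$, we use the decoder of Proposition 4.1. $\square$

### 4.7 Conclusion

We determined, up to absolute constants, how the size of a ReLU decoder for step functions depends on the signal length, the depth, the magnitude and the mean squared error. The $n$ neurons of [1] remain necessary at every depth when the error is zero. At positive error, the size is the sum of two costs. One is the cost of creating enough breakpoints, and a nonlinear code removes it. The other is a rank cost, which holds for every code and falls as $D\log B$ grows.

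Our bounds count hidden neurons with real weights, and they do not address finite precision or training. We have not treated magnitudes below $64n^2$. For the uniform error with polynomial weights, we obtained the order in $n$, but not the optimal dependence on $D$ and $\varepsilon$.

## References

[1] H. Maxcici. *Study of AutoEncoders for Step Functions.* Report supervised by A. Newson and Y. Traonmilin, Télécom Paris, 2022.

[2] A. Newson, A. Almansa, Y. Gousseau, S. Ladjal. *Processing simple geometric attributes with autoencoders.* arXiv:1904.07099.

[3] C. Yun, S. Sra, A. Jadbabaie. *Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity.* arXiv:1810.07770.

[4] G. Vardi, G. Yehudai, O. Shamir. *On the optimal memorization power of ReLU neural networks.* arXiv:2110.03187.

[5] X. Yang, Y. Yang. *Memorization capacity of deep ReLU neural networks characterized by width and depth.* arXiv:2603.09589.

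[6] B. Li, Z. Shen, H. Yang, S. Zhang. *Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression.* arXiv:2609.25710.

[7] B. S. Kashin, Yu. V. Malykhin, K. S. Ryutin. *Kolmogorov width and approximate rank.* Trudy Mat. Inst. Steklova 303 (2018), 155–168.

[8] T. Milo. *Perturbed triangular matrices have high rank: proof and applications.* arXiv:2612.14876.

[9] P. Indyk, S. Mahabadi, S. Oveis Gharan, A. Rezaei. *Composable core-sets for determinant maximization problems via spectral spanners.* SODA 2020.

[10] V. Dani, T. Hayes, S. Kakade. *Stochastic linear optimization under bandit feedback.* COLT 2008.

[11] M. Telgarsky. *Benefits of depth in neural networks.* COLT 2016.

[12] P. Bartlett, V. Maiorov, R. Meir. *Almost linear VC-dimension bounds for piecewise polynomial networks.* Neural Computation 10 (1998).

[13] W. Kautz, R. Singleton. *Nonrandom binary superimposed codes.* IEEE Trans. Inform. Theory 10 (1964).

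[14] G. Cormode, S. Muthukrishnan. *An improved data stream summary: the count-min sketch and its applications.* J. Algorithms 55 (2005).

[15] L.-H. Lim, M. Michałek, Y. Qi. *Best k-layer neural network approximations.* arXiv:1907.01507.
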